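\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Incoherent Previsions and Their Simple, Discrete\\
and Finitely Additive Rivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the theorem that possibly infinite conditional previsions
for unbounded random variables allow a sure loss if and only if some
rival previsions have uniformly smaller scores. For finitely many
previsions and real-valued, continuous, strictly proper scoring rules,
the rival can be computed from a probability with finite support, at an
arbitrarily small cost in the margin of improvement. When infinitely
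many previsions are scored together, a discrete countably additive
probability does the same, provided that each random variable is bounded
on one side and that a countable set of states with finite total score
meets every conditioning event. One random variable that is unbounded on
both sides can make this fail. We also prove that no other real-valued
loss function yields the equivalence, determine which rules can score
infinite previsions directly, and deduce a Fundamental Theorem of
Prevision with a product rule.
\end{abstract}

\section{Introduction}
De Finetti (1974) showed that finitely many previsions for bounded random
variables allow a sure loss exactly when other previsions have uniformly
smaller squared error. For marginal previsions, his argument is a
projection onto the coherent set, so it also shows that the better
previsions can be coherent. This second conclusion matters. Without it,
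an incoherent agent might be told only to adopt other incoherent
previsions.

Schervish, Seidenfeld and Kadane (2013, Theorem 1) extended the first
conclusion to unbounded random variables, to conditional and infinite
previsions, and to a large class of strictly proper scoring rules. Their
rival is a small perturbation of finitely many of the original
previsions, and it need not be coherent.

Coherent rivals have been studied mainly for events. Predd et al.\
(2009) treat finitely many events under continuous strictly proper
rules, and Schervish, Seidenfeld and Kadane (2009) and Gilio and
Sanfilippo (2011) treat conditional events. Biazzo, Gilio and Sanfilippo
(2012) allow random variables with finitely many values. On finite state
spaces, Pettigrew (2022), Nielsen (2022) and Pruss (2021a,b) dispense
with additivity of the scores. For countably many events and bounded
continuous rules, Kelley (2023, Theorem 3.4) obtains a finitely additive
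rival that is strictly better wherever the original total score is
finite. Schervish, Seidenfeld and Kadane (2014) ask when countably many
coherent previsions can be dominated.

This paper supplies coherent rivals in the setting of Schervish et al.\
(2013), and shows that they can often be countably additive. For $n$
previsions and real-valued, continuous, strictly proper rules, a
probability with at most $2n$ atoms comes arbitrarily close to the best
margin that any rival achieves (Theorem~\ref{thm:finite}). For an
arbitrary collection, a discrete probability does so if each random
variable is bounded on one side and a countable set of states with
finite total score meets every conditioning event
(Theorem~\ref{thm:ca}). That result needs only a nonnegative, lower
semicontinuous, proper total score, which need not be a sum. To our
knowledge it is new even for marginal probabilities of events under
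squared error. In the other direction, the continuous strictly proper
rules are the only real-valued loss functions for which de Finetti's
equivalence holds (Theorem~\ref{thm:converse}).

Section~\ref{sec:defs} reviews the criteria of coherence, and
Section~\ref{sec:total} introduces total scores and margins.
Section~\ref{sec:ca} constructs countably additive rivals and shows the
limits of the construction. Section~\ref{sec:finite} deals with finitely
many previsions. Section~\ref{sec:loss} identifies the loss functions
that characterize coherence. Section~\ref{sec:ftp} shows that finitely
additive rivals attain the best margin, and applies this fact to the
extension of previsions.

\section{Gambles and Scores}\label{sec:defs}
Random variables are real-valued functions on a nonempty set $\Omega$ of
states, and we use the same symbol for an event and its indicator. A
\emph{pair} $(X,B)$ consists of a random variable and a nonempty event.
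Fix a nonempty indexed collection $\{(X_i,B_i):i\in I\}$ of pairs. A
\emph{forecast} is a point $p$ of the compact product space $\Rbar^I$,
where $\Rbar=[-\infty,\infty]$. Its coordinate $p_i$ is the prevision of
$X_i$ given $B_i$, and is called \emph{marginal} if $B_i=\Omega$.

\begin{definition}
A gamble is \emph{acceptable} for $p$ if it has the form
\begin{equation}\label{eq:W}
W=\sum_{i\in F}\alpha_iB_i(X_i-a_i),
\end{equation}
where $F\subseteq I$ is finite and nonempty, the $\alpha_i$ and $a_i$
are real, $a_i=p_i$ if $p_i$ is finite, $\alpha_i\ge0$ if $p_i=\infty$,
and $\alpha_i\le0$ if $p_i=-\infty$. The forecast is \emph{coherent$_1$}
if every such $W$ has nonnegative supremum over $\Omega$. It is
\emph{strongly coherent} if every such $W$ has nonnegative supremum over
$\bigcup_{i\in F}B_i$.
\end{definition}

Coherence$_1$ is the criterion of Schervish et al.\ (2013). Strong
coherence is a criterion of the kind used by Regazzini (1987), Crisma
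and Gigante (2001) and Williams (2007).

\begin{definition}\label{def:beat}
Let $I$ be finite, and let $g_i:\R^2\to\R$ be loss functions. A rival
$q\in\R^I$ \emph{beats $p$ by $\delta$} if
\[
\sum_{i\in I}B_i[g_i(X_i,c_i)-g_i(X_i,q_i)]\ge\delta
\quad\text{in every state}
\]
for some $c\in\R^I$ such that $c_i=p_i$ if $p_i$ is finite,
$c_i\ge q_i$ if $p_i=\infty$, and $c_i\le q_i$ if $p_i=-\infty$. We call
$p$ \emph{dominated} if some rival beats it by some $\delta>0$.
\end{definition}

Schervish et al.\ (2013) call a forecast \emph{coherent$_3$} if no finite
subcollection is dominated under any choice of rules from a given class.
Their Theorem~1 says that coherence$_1$ and coherence$_3$ coincide if
every rule in the class has the form
\begin{equation}\label{eq:g}
g(x,q)=\int_x^q(v-x)\,d\lambda(v),
\end{equation}
with $\lambda$ finite on bounded intervals and equivalent to Lebesgue
measure. Here and below, $\int_a^b=-\int_b^a$. We use a larger class.

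\begin{definition}
A rule of the form (\ref{eq:g}) is \emph{regular} if the Borel measure
$\lambda$ has no atoms and gives finite positive mass to every nonempty
bounded open interval. We use (\ref{eq:g}) for $q=\pm\infty$ as well,
and call $q\in\Rbar$ \emph{scorable} if $g(x,q)<\infty$.
\end{definition}

For a regular rule, $g(x,\cdot)$ is a continuous map from $\Rbar$ to
$[0,\infty]$ that decreases to $0$ at $x$ and then increases.
Scorability does not depend on $x$. Every real number is scorable,
$\infty$ is scorable if and only if $\int_0^\infty v\,d\lambda<\infty$,
and similarly for $-\infty$. For distinct scorable $a$ and $b$,
\begin{equation}\label{eq:diff}
g(x,a)-g(x,b)=t(a,b)[x-r(a,b)],
\end{equation}
where $t(a,b)=\int_a^bd\lambda$ and
$r(a,b)=\int_a^bv\,d\lambda/t(a,b)$. Both numbers are real, $t(a,b)$ has
the sign of $b-a$, and $r(a,b)$ lies strictly between $a$ and $b$.

Let $e_\omega$ be the point mass at $\omega$. A \emph{simple measure}
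$\mu$ is a finite nonnegative combination of point masses. We write
$|\mu|$ for its total mass and $\mu(X)$ for the integral of $X$. If
$\mu(B)>0$, we say that $\mu$ \emph{charges} $B$ and put
$\mu(X|B)=\mu(BX)/\mu(B)$. Let $m_i(\mu)=\mu(X_i|B_i)$. A forecast $q$
\emph{agrees with} $\mu$ if $q_i=m_i(\mu)$ whenever $\mu$ charges $B_i$.
A \emph{discrete probability} $\nu$ is a countable mixture of point
masses. If it charges $B_i$, and $X_i$ is bounded above or bounded below
on $B_i$, then the same formula defines $m_i(\nu)\in\Rbar$.

\begin{definition}
For finite $F\subseteq I$, let $S_F$ be the closure in $\Rbar^F$ of the
set of vectors $(m_i(\mu))_{i\in F}$, where $\mu$ is simple and charges
$B_i$ for all $i\in F$. A forecast $q$ is \emph{approximable} if
$q|_F\in S_F$ for every finite $F$. A \emph{full expectation}
$Q(\cdot|\cdot)$ is an approximable forecast for the collection of all
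pairs. We write $Q(X)$ for $Q(X|\Omega)$.
\end{definition}

Taking limits shows that each $Q(\cdot|B)$ is monotone, has $Q(1|B)=1$,
and is linear whenever $\infty-\infty$ does not arise (with
$0\cdot\infty=0$). It is therefore a finitely additive expectation in
the sense of Schervish et al.\ (2013). In the same way,
$Q(XB|B)=Q(X|B)$, and the product rule
\begin{equation}\label{eq:product}
Q(XA|B)=Q(X|AB)\,Q(A|B)
\end{equation}
holds whenever $AB$ is nonempty and the right side is not $0$ times an
infinite value. The conditional expectations of a discrete probability
are approximable, by truncation. The next lemma therefore shows that the
rivals in Theorems~\ref{thm:ca}, \ref{thm:finite} and~\ref{thm:best} are
coherent in both senses.

\begin{lemma}\label{lem:approx}
Every approximable forecast is strongly coherent.
\end{lemma}
\begin{proof}
Suppose that an acceptable gamble (\ref{eq:W}) is at most $-\eta<0$ on
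$U=\bigcup_{i\in F}B_i$. There is a simple $\mu$ that charges $B_i$ and
satisfies $\alpha_i[m_i(\mu)-a_i]>-\eta/|F|$ for each $i\in F$. Then
\[
\mu(W)=\sum_{i\in F}\mu(B_i)\alpha_i[m_i(\mu)-a_i]>-\eta\mu(U).
\]
This is impossible, because $W$ vanishes outside $U$.
\end{proof}

\section{Total Scores and Margins}\label{sec:total}
To compare whole forecasts, we assign each of them one score in each
state.

\begin{definition}
A \emph{scoring system} assigns to each forecast $q$ a function
$L_q:\Omega\to[0,\infty]$ in such a way that
\begin{enumerate}
\item $q\mapsto L_q(\omega)$ is lower semicontinuous on $\Rbar^I$ for
each $\omega$, and
\item for each simple $\mu$, every $q$ that agrees with $\mu$ minimizes
$\mu(L_q)$.
\end{enumerate}
For real $\delta$, we say that $q$ has \emph{margin $\delta$} over $p$ if
$L_q+\delta\le L_p$ in every state.
\end{definition}

A margin is a restriction only on
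$\Omega_p=\{\omega:L_p(\omega)<\infty\}$. Assume that $\Omega_p$ is
nonempty, let $\M$ be the set of simple measures concentrated on
$\Omega_p$, and define
\begin{align}
\Phi(\mu)&=\mu(L_p)-\min_q\mu(L_q)\qquad(\mu\in\M),\nonumber\\
\Delta&=\inf\{\Phi(\mu):\mu\in\M,\ |\mu|=1\}.\label{eq:Delta}
\end{align}
Thus $\Phi(\mu)$ is the expected regret from announcing $p$. The
function $\Phi$ is finite, nonnegative and positively homogeneous. It is
subadditive, because a minimum of additive functions is superadditive.
If $q$ has margin $\delta$ and $\mu\in\M$ is a probability, then
$\delta\le\mu(L_p)-\mu(L_q)\le\Phi(\mu)$. Hence
\begin{equation}\label{eq:upper}
\text{no forecast has a margin larger than $\Delta$ over $p$.}
\end{equation}

Our main examples are sums of regular rules $g_i$, with measures
$\lambda_i$. An infinite prevision may not be scorable, so we need a
counterpart of the vector $c$ in Definition~\ref{def:beat}.

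\begin{definition}
A \emph{cutoff} for $p$ is a forecast $c$ such that each $c_i$ is
scorable for $g_i$, $c_i=p_i$ if $p_i$ is finite, and $c_i$ is real or
equal to $p_i$ otherwise. Let $\kappa_i(v)$ be $v$, $\min\{v,c_i\}$ or
$\max\{v,c_i\}$ according as $p_i$ is finite, $\infty$ or $-\infty$. Put
$\kappa(q)=(\kappa_i(q_i))_{i\in I}$ and
\[
L^c_q=\sum_{i\in I}B_i\,g_i(X_i,\kappa_i(q_i)),
\]
where $0\cdot\infty=0$ and the sum is the supremum of its finite partial
sums.
\end{definition}

Note that $\kappa(p)=c$. If every $p_i$ is scorable, for instance if
every $p_i$ is finite, then $c=p$ is a cutoff and $L^p_q$ is the ordinary
sum of the scores of $q$.

\begin{lemma}\label{lem:additive}
For regular rules and a cutoff $c$, $L^c$ is a scoring system. For
$\mu\in\M$, with $m_i=m_i(\mu)$,
\begin{equation}\label{eq:Phi}
\Phi(\mu)=\sum_{i:\mu(B_i)>0}\mu(B_i)
\big[g_i(m_i,c_i)-g_i(m_i,\kappa_i(m_i))\big],
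\end{equation}
and every term is nonnegative. If $\Phi(\mu_k)$ is bounded and
$\mu_k(B_i)$ is bounded away from $0$, then every limit point of
$m_i(\mu_k)$ in $\Rbar$ is real or equal to $p_i$.
\end{lemma}
\begin{proof}
A supremum of continuous functions is lower semicontinuous. Suppose that
a simple $\mu$ charges $B_i$. By (\ref{eq:diff}), for scorable $a$ and
$b$,
\[
\mu(B_ig_i(X_i,a))-\mu(B_ig_i(X_i,b))
=\mu(B_i)[g_i(m_i,a)-g_i(m_i,b)].
\]
A value that is not scorable has infinite expected score. On the range
of $\kappa_i$, the function $g_i(m_i,\cdot)$ is smallest at the real
number $\kappa_i(m_i)$. So a forecast that agrees with $\mu$ minimizes
every term of $\mu(L^c_q)$, and (\ref{eq:Phi}) follows.

Now let $m\to-\infty$ and $p_i\ne-\infty$. Choose real $b<b'\le c_i$.
Eventually $\kappa_i(m)=m$, and the bracket in (\ref{eq:Phi}) equals
$g_i(m,c_i)\ge(b-m)\lambda_i((b,b'))$, which tends to $\infty$. The case
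$m\to\infty$, $p_i\ne\infty$ is symmetric. This proves the last claim.
\end{proof}

The next lemma converts gambles into scores and back. It adapts the
argument of Schervish et al.\ (2013, Theorem~1).

\begin{lemma}\label{lem:gamble}
Let the rules be regular, let $c$ be a cutoff for $p$, and compute
margins with $L^c$.
\begin{enumerate}
\item Suppose that an acceptable gamble (\ref{eq:W}) has negative
supremum, and that $c_i$ lies in the closed interval with endpoints
$a_i$ and $p_i$ for each $i\in F$. Then some $q$ has positive margin
over $p$. If $c$ is real, then $q$ can be taken real.
\item Suppose that $I$ is finite, that $q$ has margin $\delta\ge0$ over
$p$, and that $\kappa(q)\ne c$ (which is automatic if $\delta>0$). Then
$p$ is not strongly coherent. If $\delta>0$, then $p$ is
incoherent$_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $W\le-\eta<0$, and discard from $F$ the indices with
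$\alpha_i=0$. Put $q_i=c_i$ for $i\notin F$. For small $s>0$ and
$i\in F$, regularity gives a real $q_i$ with $t_i(c_i,q_i)=-s\alpha_i$.
The sign conditions on $\alpha_i$ imply $\kappa_i(q_i)=q_i$. As
$s\downarrow0$, both $q_i$ and $r_i=r_i(c_i,q_i)$ tend to $c_i$, so
$\alpha_i(r_i-a_i)$ has a limit in $[0,\infty]$. By (\ref{eq:diff}), for
small $s$,
\[
\sum_{i\in F}B_i[g_i(X_i,c_i)-g_i(X_i,q_i)]
=-sW+s\sum_{i\in F}B_i\alpha_i(r_i-a_i)\ge s\eta/2 .
\]

2. We may replace $q$ by $\kappa(q)$. Since $L^c_q\le L^c_p<\infty$ and
each $B_i$ is nonempty, each $q_i$ is scorable. For $i$ in
$F=\{i:q_i\ne c_i\}$, put $\alpha_i=t_i(q_i,c_i)$ and
$r_i=r_i(q_i,c_i)$. Let $a_i=p_i$ if $p_i$ is finite, and otherwise let
$a_i$ be strictly between $r_i$ and $c_i$. The resulting gamble
(\ref{eq:W}) is acceptable, the number
$\eta=\min_{i\in F}\alpha_i(a_i-r_i)$ is positive, and
\[
W+\sum_{i\in F}B_i\alpha_i(a_i-r_i)=L^c_q-L^c_p\le-\delta .
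\]
Hence $W\le-\delta$ everywhere, and $W\le-\eta$ on
$\bigcup_{i\in F}B_i$.
\end{proof}

\section{Countably Additive Rivals}\label{sec:ca}
A minimizing sequence in (\ref{eq:Delta}) may have only merely finitely
additive limits. Nor is it enough to approximate such a limit: with
unbounded random variables, an arbitrarily small change in a rival can
destroy every margin. We therefore build a measure by adding mass and
never removing it, until no further addition lowers
$\Phi(\mu)-\delta|\mu|$. Iterations of this kind underlie the
variational principle of Ekeland (1974) and the ordering principle of
Br\'ezis and Browder (1976). In the next two lemmas, $L$ is an arbitrary
scoring system.

\begin{lemma}\label{lem:sequence}
Let $\delta<\Delta$, and let $A\subseteq\Omega_p$ be nonempty and
countable. There are measures $\nu_1\le\nu_2\le\cdots$ in $\M$ such that
$|\nu_k|$ and $\Phi(\nu_k)$ are bounded, each point of $A$ is eventually
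charged, and
\begin{equation}\label{eq:almost}
L_q(\omega)+\delta\le L_p(\omega)+2^{-k}
\end{equation}
whenever $\omega\in\Omega_p$ and $q$ agrees with $\nu_k+2^{-k}e_\omega$.
\end{lemma}
\begin{proof}
Put $\Psi(\mu)=\Phi(\mu)-\delta|\mu|$. This function is subadditive and
positively homogeneous on $\M$, and
\begin{equation}\label{eq:mass}
\Psi(\mu)\ge(\Delta-\delta)|\mu|\ge0.
\end{equation}
List $A$ as $\omega_1,\omega_2,\ldots$, with repetitions if necessary,
and let $\nu_0=0$. Given $\nu_{k-1}$, choose $\theta>0$ with
$\theta\Psi(e_{\omega_k})\le4^{-k}$, and put
$\rho_k=\nu_{k-1}+\theta e_{\omega_k}$. Then choose $\nu_k\in\M$ with
$\nu_k\ge\rho_k$ and
\begin{equation}\label{eq:choice}
\Psi(\nu_k)\le\inf\{\Psi(\mu):\mu\in\M,\ \mu\ge\rho_k\}+4^{-k}.
\end{equation}
We have
$\Psi(\nu_k)\le\Psi(\rho_k)+4^{-k}\le\Psi(\nu_{k-1})+2\cdot4^{-k}$, so
$\Psi(\nu_k)\le1$. By (\ref{eq:mass}), $|\nu_k|$ is bounded, and hence
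so is $\Phi(\nu_k)$.

Let $s=2^{-k}$, let $\omega\in\Omega_p$, and let $q$ agree with
$\mu=\nu_k+se_\omega$. Since $\mu(L_q)\le\mu(L_p)<\infty$, all the terms
below are finite, and
\begin{align*}
\Phi(\mu)&=\nu_k(L_p)-\nu_k(L_q)+s[L_p(\omega)-L_q(\omega)]\\
&\le\Phi(\nu_k)+s[L_p(\omega)-L_q(\omega)].
\end{align*}
Because $\mu\ge\rho_k$, (\ref{eq:choice}) now gives
\[
-s^2\le\Psi(\mu)-\Psi(\nu_k)\le s[L_p(\omega)-L_q(\omega)-\delta].
\]
Division by $s$ yields (\ref{eq:almost}).
\end{proof}

The forecast in (\ref{eq:almost}) depends on the state, but this
dependence disappears in the limit.

\begin{lemma}\label{lem:limit}
In the setting of Lemma~\ref{lem:sequence}, let $J\subseteq I$, and
suppose that each $B_i$ with $i\in J$ either meets $A$ or is disjoint
from $\Omega_p$. Let $q$ be a forecast such that, along one subsequence,
$m_i(\nu_k)\to q_i$ for all $i\in J$ for which $B_i$ meets $A$. Then for
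each $\omega\in\Omega_p$ there is a forecast $q'$ with $q'|_J=q|_J$ and
$L_{q'}(\omega)+\delta\le L_p(\omega)$. In particular, if $J=I$, then $q$
has margin $\delta$ over $p$.
\end{lemma}
\begin{proof}
Fix $\omega$, and let $k$ run through the subsequence. Let
$q^k_i=m_i(\nu_k+2^{-k}e_\omega)$ if this is defined, and let
$q^k_i=q_i$ otherwise. If $B_i$ is disjoint from $\Omega_p$, then
$q^k_i=q_i$. If $B_i$ meets $A$, then $\nu_k(B_i)$ increases to a
positive limit, so for large $k$
\[
q^k_i=(1-\theta_k)m_i(\nu_k)+\theta_kX_i(\omega)
\quad\text{with }\theta_k\to0.
\]
Thus $q^k_i\to q_i$ for every $i\in J$. Let $q'$ be a cluster point of
$(q^k)$ in $\Rbar^I$. Then $q'|_J=q|_J$, and the inequality follows from
(\ref{eq:almost}) and lower semicontinuity.
\end{proof}

\begin{theorem}\label{thm:ca}
Let $L$ be a scoring system for an arbitrary collection of pairs, and
let $p$ be a forecast. Assume that
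\begin{enumerate}
\item[(i)] each $X_i$ is bounded above or bounded below on $B_i$, and
\item[(ii)] some countable subset of $\Omega_p$ meets every $B_i$.
\end{enumerate}
Then for every $\delta<\Delta$ there is a discrete probability $\nu$
that charges every $B_i$ and whose conditional expectations
$\nu(X_i|B_i)$ have margin $\delta$ over $p$. In particular, this holds
for every $\delta$ smaller than a margin achieved by some rival.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sequence} to the set $A$ given by (ii). The
measures $\nu_k$ increase to a finite measure $\nu$ with countable
support, and $\nu$ charges every $B_i$. By (i), there is a constant
$b_i$ such that $B_i(X_i-b_i)$ does not change sign. Monotone
convergence gives $\nu_k(B_i)\to\nu(B_i)$ and
$\nu_k(B_iX_i)\to\nu(B_iX_i)$ in $\Rbar$. Hence $m_i(\nu_k)\to m_i(\nu)$
for all $i$, and Lemma~\ref{lem:limit} applies with $J=I$. Normalizing
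$\nu$ does not change its conditional expectations. The last assertion
follows from (\ref{eq:upper}).
\end{proof}

Condition (ii) holds if $I$ is countable and $L_p$ is finite everywhere.
For marginal previsions, however many there are, it asks only that $L_p$
be finite in one state.

\begin{corollary}\label{cor:ca}
Let $p$ be incoherent$_1$, let the rules be regular, and let $c$ be a
cutoff as in part~1 of Lemma~\ref{lem:gamble}. (One may take $c=p$ if
every $p_i$ is scorable.) If (i) and (ii) hold for $L^c$, then the
conditional expectations of some discrete probability $\nu$ that charges
every $B_i$ have positive margin over $p$. Moreover, $\nu(X_i|B_i)$ is
finite whenever $p_i$ is.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:gamble} and (\ref{eq:upper}) give $\Delta>0$, so
Theorem~\ref{thm:ca} applies with $\delta>0$. In its proof $\Phi(\nu_k)$
is bounded, so finiteness follows from Lemma~\ref{lem:additive}.
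\end{proof}

For events with finite total scores, Corollary~\ref{cor:ca} replaces the
finitely additive rival of Kelley (2023, Theorem~3.4) by a countably
additive one. Theorem~\ref{thm:ca} also applies to coherent$_1$
forecasts that become dominated when infinitely many scores are added.
Schervish et al.\ (2014, Theorem~2) obtain such forecasts from failures
of conglomerability of a random variable in a countable partition, and
in their Example~5 the rival is countably additive. By
Theorem~\ref{thm:ca}, it can always be chosen so if the previsions are
finite and the random variable is bounded on one side.

We give three examples of the limits of the theorem. All use marginal
previsions and the regular rule $g(x,q)=(x-q)^2$. The first shows that
(i) cannot be waived for even one random variable.

\begin{example}\label{ex:twosided}
Let $\Omega$ consist of the points $(k,s)$ with $k$ a nonzero integer
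and $s$ a nonnegative integer. For $j\ne0$, let $X_j(k,s)$ equal $s$ if
$k=j$ and $0$ otherwise, and put $p_j=1/|j|$. Let
$X_0(k,s)=s\operatorname{sign}k$ and $p_0=0$. Finally, give prevision
$1$ to the constant $0$. The forecast is incoherent$_1$, its total score
is finite in every state, and all the random variables other than $X_0$
are nonnegative.

Suppose that $q$ has some margin over $p$. Then $L_q$ is finite, so $q$
is real and square summable. Hence $u_j=q_j-p_j$ tends to $0$ as
$|j|\to\infty$. For a constant $C$,
\[
L_p(k,s)-L_q(k,s)=C+2s(u_k+u_0\operatorname{sign}k).
\]
This is bounded below in $s$, so $u_k+u_0\operatorname{sign}k\ge0$.
Letting $k\to\pm\infty$ gives $u_0=0$, and therefore $q_j\ge1/|j|$ for
all $j\ne0$. Under a countably additive probability with these means,
both $X_0^+=\sum_{j>0}X_j$ and $X_0^-=\sum_{j<0}X_j$ have infinite
expectation, so $X_0$ has no expectation. Thus no countably additive
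rival has any margin over $p$.

If $X_0$ is removed, Corollary~\ref{cor:ca} applies. The same
calculation still forces $q_j\ge1/|j|$, so the rival cannot have finite
support.
\end{example}

\begin{example}
One cannot take $\delta=\Delta$ in Theorem~\ref{thm:ca}. Let
$X(\omega)=1/\omega$ on the positive integers, with prevision $-1$. Then
$\Delta=1$. Letting $\omega\to\infty$ shows that the margin of $q$ is at
most $1-q^2$. So only $q=0$ has margin $1$, and $0$ is not a countably
additive expectation of $X$.
\end{example}

\begin{example}\label{ex:infinite}
States with infinite total score cannot be handled by summing the
differences of scores. Let $\Omega=\{0,1\}$, and for $i\ge1$ let
$X_i(0)=1/i$, $X_i(1)=-1$ and $p_i=0$. The coherent$_1$ forecasts are
$q_i=1/i-\theta(1+1/i)$ with $0\le\theta\le1$, and $p$ is not among
them. The series $\sum_i[(X_i-p_i)^2-(X_i-q_i)^2]$ equals $-\infty$ in
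state $0$ if $\theta>0$, and equals $-\infty$ in state $1$ if
$\theta=0$.
\end{example}

\section{Finitely Many Previsions}\label{sec:finite}
For a finite collection, no boundedness is needed and the rival can have
finite support. The first assertion below contains Theorem~1 of
Schervish et al.\ (2013).

\begin{theorem}\label{thm:finite}
Let $p\in\Rbar^n$ be a forecast for $n$ arbitrary pairs, and let
$g_1,\ldots,g_n$ be regular rules. Then $p$ is dominated if and only if
it is incoherent$_1$. If some rival beats $p$ by $\delta_0$, then for
every $\delta<\delta_0$ there is a probability $\nu$, concentrated on at
most $2n$ states and charging every $B_i$, whose conditional
expectations beat $p$ by $\delta$.
\end{theorem}
\begin{proof}
If $q$ beats $p$ by $\delta$, then the vector $c$ in
Definition~\ref{def:beat} is a real cutoff with $\kappa(q)=q$, so $q$
has margin $\delta$ under $L^c$. Conversely, let a real $q$ have margin
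$\delta$ under $L^c$ for a real cutoff $c$. An index with
$\kappa_i(q_i)\ne q_i$ contributes $0$ to $L^c_p-L^c_q$. Replacing $c_i$
by $q_i$ at these indices shows that $q$ beats $p$ by $\delta$. The
first assertion now follows from Lemma~\ref{lem:gamble}.

For the second assertion, fix a real cutoff $c$ under which some rival
has margin $\delta_0$. Then $\Omega_p=\Omega$ and $\Delta>\delta$. Define
\[
T=(B_1,\ldots,B_n,B_1X_1,\ldots,B_nX_n):\Omega\to\R^{2n}.
\]
Choose a finite $A\subseteq\Omega$ such that $T(A)$ and $T(\Omega)$ have
the same linear span. Every $B_i$ meets $A$, since otherwise the $i$th
coordinate would vanish on that span.

Take $\nu_k$ from Lemma~\ref{lem:sequence}, and pass to a subsequence
along which $m_i(\nu_k)\to q_i\in\Rbar$ for each $i$. Also
$\nu_k(B_i)\to b_i\in(0,\infty)$. By Lemma~\ref{lem:limit}, $q$ has
margin $\delta$. Let $J=\{i:q_i\text{ is infinite}\}$. By
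Lemma~\ref{lem:additive}, $q_i=p_i$ for $i\in J$.

Let $T'$ be $T$ with the coordinates $B_iX_i$, $i\in J$, deleted. Then
$\nu_k(T')$ converges to the vector $z$ whose coordinates are $b_i$ for
all $i$ and $b_iq_i$ for $i\notin J$. The span of $T'(A)$ is closed and
contains $T'(\Omega)$, so it contains $z-\nu_k(T')$. Expanding in a basis
chosen from $T'(A)$ gives signed measures $\sigma_k$ on $A$ such that
\[
\sigma_k(T')=z-\nu_k(T')\quad\text{and}\quad\sigma_k\to0 .
\]
The masses of $\nu_k$ at the points of $A$ are nondecreasing and
eventually positive. So $\mu_k=\nu_k+\sigma_k$ is a simple measure for
large $k$. It satisfies $\mu_k(B_i)=b_i$ for all $i$, and
$m_i(\mu_k)=q_i$ for $i\notin J$. For $i\in J$ we have
$m_i(\mu_k)\to p_i$, so eventually
$\kappa_i(m_i(\mu_k))=c_i=\kappa_i(q_i)$.

For large $k$, the real forecast $(m_i(\mu_k))_{i\le n}$ therefore has
the same score as $q$ under $L^c$, and it beats $p$ by $\delta$. By
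Carath\'eodory's theorem for cones, $\mu_k(T)$ is a nonnegative
combination of at most $2n$ points of $T(\Omega)$. Normalizing the
corresponding measure gives $\nu$.
\end{proof}

\section{Loss Functions That Characterize Coherence}\label{sec:loss}
We now show that the class of rules in Theorem~\ref{thm:finite} cannot
be enlarged, except by adding a function of $x$ alone, which affects no
comparison. We do not assume propriety, continuity or measurability.
Lindley (1982) studied admissibility under general scores for events.
The second step of the proof recovers the representation of proper rules
due to Savage (1971); see also Gneiting (2011) and Abernethy and
Frongillo (2012). Difficulties with discontinuous rules appear in
Schervish et al.\ (2009) and Pruss (2021b).

\begin{theorem}\label{thm:converse}
Let $g:\R^2\to\R$ be any function, used to score every prevision. The
following are equivalent.
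\begin{enumerate}
\item The function $g(x,q)-g(x,x)$ is a regular rule.
\item For every finite collection of pairs on every state space, a
forecast is dominated if and only if it is incoherent$_1$.
\item The same holds for finite collections of real marginal previsions
on finite state spaces.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:finite} shows that 1 implies 2, and 3 is a special case
of 2. Assume 3.

The first step is to show that, for each simple probability $\mu$ on
$\R$ with mean $m$,
\begin{equation}\label{eq:proper}
\mu(g(\cdot,m))\le\mu(g(\cdot,q))\quad\text{for all }q.
\end{equation}
Suppose that $f=g(\cdot,m)-g(\cdot,q)$ has $\mu(f)>0$. Let $S$ be the
support of $\mu$. Divide the circle $\R/\mathbb{Z}$ into half-open arcs
of lengths $\mu(\{x\})$, $x\in S$, and let $h$ equal $x$ on the arc for
$x$. Let $\Omega$ be the finite set of vectors $(h(u+i/n))_{i\le n}$
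with $u\in\R/\mathbb{Z}$, and let $X_i$ be the $i$th coordinate. If $u$
is uniform, each $X_i$ has distribution $\mu$, so the forecast
$(m,\ldots,m)$ is coherent$_1$. In every state, the number of indices
with $X_i=x$ is within $1$ of $n\mu(\{x\})$. Hence
\[
\sum_{i=1}^nf(X_i)\ge n\mu(f)-\sum_{x\in S}|f(x)|,
\]
which is positive for large $n$. This contradicts 3.

The second step is to show that $f=g(\cdot,b)-g(\cdot,a)$ is affine for
all $a<b$. Let $x_1=\theta x_0+(1-\theta)x_2$ with $0<\theta<1$, and put
$\sigma=e_{x_1}-\theta e_{x_0}-(1-\theta)e_{x_2}$. We must show that
$\sigma(f)=0$. Put $\tau=(e_R-e_{-R})/(2R)$ and
\[
\mu_m=\frac{e_{x_0}+e_{x_1}+e_{x_2}}6+\frac{e_R+e_{-R}}4
+\Big(m-\frac{x_0+x_1+x_2}6\Big)\tau .
\]
Fix $R$ so large that $\mu_m\pm\sigma/6$ are probabilities for all
$m\in[a,b]$. Both have mean $m$. For $a\le m<m'\le b$ and
$d=g(\cdot,m')-g(\cdot,m)$, (\ref{eq:proper}) gives
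\[
(\mu_m\pm\sigma/6)(d)\ge0\ge(\mu_{m'}\mp\sigma/6)(d).
\]
Subtracting, we get $|\sigma(d)|\le-3(m'-m)\tau(d)$. Sum this over a
division of $[a,b]$ into $k$ equal parts to obtain
$|\sigma(f)|\le-3(b-a)\tau(f)/k$, and let $k\to\infty$.

We can now write $g(x,0)-g(x,q)=\varphi(q)x-\psi(q)$. Applying
(\ref{eq:proper}) to the point masses at $a<b$ gives
\begin{equation}\label{eq:sandwich}
a[\varphi(b)-\varphi(a)]\le\psi(b)-\psi(a)
\le b[\varphi(b)-\varphi(a)].
\end{equation}
So $\varphi$ is nondecreasing. If $\varphi(a)=\varphi(b)$, then
$g(a,b)=g(a,a)=\min_qg(a,q)$, and the incoherent$_1$ prevision $b$ for
the constant $a$ is undominated. Hence $\varphi$ is strictly increasing.

The third step is to show that $\varphi$ is continuous. The function
$g(-x,-q)$ also satisfies 3, so it suffices to exclude a jump
$j=\varphi(v+)-\varphi(v)>0$. Let $w$ be a continuity point of
$\varphi$, and choose $\eta>0$ with $\varphi(w+\eta)-\varphi(w)\le j/3$.
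On two states, let $Z$ take the values $\pm\eta$, and put
\[
X_1=v+Z,\qquad X_2=w+\eta/2-Z .
\]
The forecast $(v,w)$ is incoherent$_1$, so some $(q_1,q_2)$ beats it by
a positive amount. Let $t_1=\varphi(q_1)-\varphi(v)$ and
$t_2=\varphi(q_2)-\varphi(w)$. The numbers $d_1=g(v,q_1)-g(v,v)$ and
$d_2=g(w,q_2)-g(w,w)$ are nonnegative. The improvement in score is
$(t_1-t_2)Z+t_2\eta/2-d_1-d_2$, and it is positive in both states. Thus
\begin{equation}\label{eq:jump}
t_2\eta/2>\eta|t_1-t_2|+d_1+d_2 .
\end{equation}
It follows that $0<t_2/2<t_1<3t_2/2$. Therefore $q_1>v$, so $t_1\ge j$
and $t_2>2j/3$. In particular, $q_2>w+\eta$. Applying
(\ref{eq:sandwich}) on $[w,w+\eta]$ and on $[w+\eta,q_2]$ gives
\[
d_2=\psi(q_2)-\psi(w)-wt_2\ge\eta[\varphi(q_2)-\varphi(w+\eta)]
\ge\eta(t_2-j/3)>t_2\eta/2,
\]
which contradicts (\ref{eq:jump}).

Finally, let $\lambda$ be the Stieltjes measure of the continuous,
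strictly increasing function $\varphi$. Summing (\ref{eq:sandwich}) over
fine partitions gives $\psi(b)-\psi(a)=\int_a^bv\,d\lambda(v)$. So
$g(x,q)-g(x,x)$ has the form (\ref{eq:g}) and is regular.
\end{proof}

The second and final steps also show that the regular rules are, up to a
function of $x$, exactly the real-valued rules that are continuous in
$q$ and strictly proper for the means of simple probabilities.

Definition~\ref{def:beat} scores an infinite prevision through a finite
substitute that depends on the rival. The next result says when an
infinite prevision can have a finite score of its own.

\begin{theorem}\label{thm:direct}
For a regular rule $g$ with measure $\lambda$, the following are
equivalent.
\begin{enumerate}
\item $\int|v|\,d\lambda(v)<\infty$.
\item There is a real-valued extension of $g$ to $\R\times\Rbar$ such
that, for every finite collection of pairs, $p\in\Rbar^n$ is
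incoherent$_1$ if and only if some $q\in\Rbar^n$ satisfies
$\inf_\omega\sum_iB_i[g(X_i,p_i)-g(X_i,q_i)]>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under 1, every extended real number is scorable, and
Lemma~\ref{lem:gamble} with $c=p$ gives 2.

Assume 2. Fix $m>0$, and put $f(x)=g(x,\infty)-g(x,m)$. We claim that
$\limsup_{x\to\infty}f(x)\le0$. Otherwise $f\ge\epsilon>0$ on a set
$\Omega\subseteq\R$ that is unbounded above. The prevision $\infty$ for
$X(\omega)=\omega$ would then be coherent$_1$ and uniformly worse than
$m$.

The argument for (\ref{eq:proper}) applies without change to $q=\infty$.
For $x>m$, use it with $\mu=(1-m/x)e_0+(m/x)e_x$ to get
\[
(1-m/x)f(0)+(m/x)f(x)\ge0 .
\]
Letting $x\to\infty$ gives $f(0)\ge0$. So
$\int_0^mv\,d\lambda=g(0,m)\le g(0,\infty)$ for every $m>0$. The lower
tail is treated in the same way.
\end{proof}

\section{Best Margins and the Fundamental Theorem of
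Prevision}\label{sec:ftp}
If the rival may be finitely additive, we need only that $\Omega_p$ be
nonempty, and no margin is lost. The equality between the best margin
and the least expected regret is a minimax identity of the type studied
by Gr\"unwald and Dawid (2004).

\begin{theorem}\label{thm:best}
Let $L$ be a scoring system for an arbitrary collection of pairs, and
let $p$ be a forecast with $\Omega_p\ne\emptyset$. There is a full
expectation $Q$ such that $(Q(X_i|B_i))_{i\in I}$ has margin $\Delta$
over $p$. No forecast has a larger margin.
\end{theorem}
\begin{proof}
Adjoin all pairs to the collection, and let $L$ ignore the new
coordinates. This gives a scoring system with the same $\Phi$. For
$\omega\in\Omega_p$ and $\delta<\Delta$, the set
\[
K(\omega,\delta)=\{q:L_q(\omega)+\delta\le L_p(\omega)\}
\]
is compact. For finite $F\subseteq I$, let $Z(F,\delta)$ consist of those
$q$ for which $q|_F$ lies in $S_F$ and in the projection of
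$K(\omega,\delta)$ on $\Rbar^F$ for every $\omega\in\Omega_p$. These sets
are closed, and they shrink as $F$ and $\delta$ increase.

To see that $Z(F,\delta)$ is nonempty, choose a nonempty finite
$A\subseteq\Omega_p$ that meets each $B_i$, $i\in F$, that meets
$\Omega_p$. Take $\nu_k$ from Lemma~\ref{lem:sequence}. Let $\rho$ be a
simple measure on $\Omega$ that charges $B_i$ for all $i\in F$. Along a
subsequence, $(m_i(\nu_k+2^{-k}\rho))_{i\in F}$ converges to a point of
$S_F$. Extend this point arbitrarily to a forecast $q$. If $i\in F$ and
$B_i$ meets $A$, then $\nu_k(B_i)$ increases to a positive limit, so
$m_i(\nu_k)\to q_i$ along the same subsequence. Lemma~\ref{lem:limit}
with $J=F$ shows that $q\in Z(F,\delta)$.

By compactness, some $q$ belongs to all the sets $Z(F,\delta)$. It is
approximable. In particular, it takes equal values at indices that name
the same pair, and it defines a full expectation. Every neighborhood of
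$q$ meets each closed set $K(\omega,\delta)$, so $q$ belongs to all of
them. Let $\delta\uparrow\Delta$, and recall (\ref{eq:upper}).
\end{proof}

For finitely many random variables with finitely many values, Biazzo et
al.\ (2012) characterize strong coherence by admissibility.
Theorem~\ref{thm:best} extends this to unbounded random variables and to
scorable infinite previsions.

\begin{corollary}
Let $I$ be finite, let the rules be regular, and let every $p_i$ be
scorable. Put $L_q=\sum_iB_ig_i(X_i,q_i)$. Then $p$ fails to be strongly
coherent if and only if some $q$ has $L_q\le L_p$, with strict
inequality in some state. In that case, $q$ can be taken from a full
expectation.
\end{corollary}
\begin{proof}
The ``if'' direction is part~2 of Lemma~\ref{lem:gamble}. Suppose that
$p$ is not strongly coherent. Theorem~\ref{thm:best} gives $q$, taken
from a full expectation, with $L_q\le L_p$. Every $q_i$ is scorable, and
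$q$ is strongly coherent by Lemma~\ref{lem:approx}, so $q\ne p$. If
$L_q=L_p$, then $p$ has margin $0$ over $q$. This contradicts part~2 of
Lemma~\ref{lem:gamble}, applied to $q$ with cutoff $q$.
\end{proof}

The Fundamental Theorem of Prevision of Schervish et al.\ (2013,
Theorem~2) extends a coherent$_1$ forecast to every larger collection.
It also follows from Theorem~\ref{thm:best}, in a form in which the new
values come from a full expectation, and so obey (\ref{eq:product})
among themselves even when the conditioning events are null. Conditional
expectations given all nonempty events are classical for bounded random
variables; see Dubins (1975) and Williams (2007). For unbounded random
variables, part~1 below should be compared with the theory of Crisma and
Gigante (2001).

\begin{theorem}\label{thm:ftp}
Let $p$ be a forecast for an arbitrary collection of pairs.
\begin{enumerate}
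\item The forecast is strongly coherent if and only if some full
expectation $Q$ has $Q(X_i|B_i)=p_i$ for all $i$.
\item The forecast is coherent$_1$ if and only if some full expectation
$Q$ has, for each $i$, either $Q(X_i|B_i)=p_i$ or
$Q(B_i)=Q(B_iX_i)=0$. In that case, assigning the values of $Q$ to any
further pairs gives a coherent$_1$ extension of $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Score every prevision by the regular rule $g$ with
$d\lambda=e^{-|v|}dv$, and take $c=p$. Write $\Phi_F$ and $\Delta_F$ for
the quantities associated with a finite subcollection $F$.

1. The ``if'' direction is Lemma~\ref{lem:approx}. Let $p$ be strongly
coherent. By Theorem~\ref{thm:best}, some full expectation has margin
$\Delta_F\ge0$ over $p|_F$. By part~2 of Lemma~\ref{lem:gamble}, it
equals $p$ on $F$. The set of full expectations is compact, so one of
them equals $p$ on all of $I$.

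2. Let $p$ be coherent$_1$. Theorem~\ref{thm:best} and
Lemma~\ref{lem:gamble} give $\Delta_F=0$ for every finite $F$. Let $G$ be
a finite set of nonempty events, and let $\epsilon>0$. Since $\Phi_F$ is
finite and convex, mixing in a little mass gives a simple probability
$\mu$ that charges every event in $G$ and has $\Phi_F(\mu)<\epsilon$.
These probabilities form a net as $F$ and $G$ increase and
$\epsilon\downarrow0$. Along a subnet, their conditional expectations
converge to a full expectation $Q$.

Suppose that $Q(X_i|B_i)>p_i$, the opposite inequality being symmetric.
Choose a real $b$ strictly between the two values, and put
$t=t(p_i,b)>0$ and $r=r(p_i,b)<b$. Eventually $i\in F$ and
$m_i=m_i(\mu)>b$. Then (\ref{eq:Phi}) and (\ref{eq:diff}) give
\[
\epsilon>\mu(B_i)[g(m_i,p_i)-g(m_i,b)]
=t\mu(B_i)(m_i-b)+t\mu(B_i)(b-r).
\]
Both terms on the right are nonnegative, so both tend to $0$. Hence
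$Q(B_i)=Q(B_iX_i)=0$.

Conversely, let $Q$ have the stated property, and extend $p$ by the
values of $Q$. Let (\ref{eq:W}) be acceptable for the extended forecast.
Choose simple probabilities $\mu_k$ whose conditional expectations
converge to those of $Q$ on the pairs $(X_i,B_i)$, $(B_i,\Omega)$ and
$(B_iX_i,\Omega)$ for $i\in F$. If $Q(X_i|B_i)=p_i$, then
$\liminf_k\mu_k(B_i)\alpha_i[m_i(\mu_k)-a_i]\ge0$. Otherwise
$\mu_k(B_i(X_i-a_i))\to0$. Therefore
$\sup_\omega W\ge\liminf_k\mu_k(W)\ge0$.
\end{proof}

\section{Discussion}
Under regular scoring rules, an agent whose previsions are dominated
gives up no margin by insisting on a coherent replacement. If the agent
will give up an arbitrarily small amount, the replacement can come from
a simple probability when there are finitely many previsions, and from a
discrete probability under conditions (i) and (ii) of
Theorem~\ref{thm:ca}. Example~\ref{ex:twosided} shows that merely
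finitely additive rivals can be indispensable when one random variable
is unbounded in both directions. Up to a function of the outcome, the
regular rules are the only real-valued loss functions for which
domination and sure loss coincide, and those whose measures have a
finite first moment are the ones that can score all infinite previsions
directly.

Conditions (i) and (ii) are sufficient for a countably additive rival,
but we do not claim that they are necessary for a particular forecast.
Also, a margin asserts no improvement in states where the original total
score is infinite. Some results for events, such as those of Predd et
al.\ (2009) and Pruss (2021b), do give strict improvement in such states.
Example~\ref{ex:infinite} shows that, for infinite sums of scores, no
coherent rival need do so.

\end{document}
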